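\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\pf}{\noindent{\em Proof. }}
\newcommand{\epf}{\hfill$\Box$\vskip 1.5ex}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[1]{\ket{#1}\bra{#1}}
\newcommand{\Hi}{\mathcal H}
\newcommand{\Ni}{\mathcal N}
\newcommand{\G}{\mathcal G}
\newcommand{\Ci}{\mathcal C}
\newcommand{\U}{\mathrm U}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\poly}{n^{O(1)}}

\begin{document}

\title{The Cost of Invariance in Discrete-time\\ Stabilization of Pure Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor polynomial in the number $n$ of qudits, how many quasi-local maps are needed to stabilize a pure state when each map must leave it invariant and no memory is kept between maps. The answer is $C+\Delta^{-1/2}$. Here $C$ is the cost of preparing the state on the same qudits when arbitrary two-qudit gates are also allowed, and $\Delta$ is the gap of its canonical frustration-free parent Hamiltonian. We assume that $C$ and $1/\Delta$ are at most $e^{cn}$ for a small constant $c$, and that the neighborhoods have bounded size and degree and are {\em linked}, an overlap condition that every connected structure meets after a bounded enlargement. The bound follows from a universality theorem, valid under the same kind of assumptions: a circuit that preserves the orthogonal complement of a frustration-free ground space can be approximated there by a random sequence of local maps, none of which disturbs the ground space, with overhead polynomial in $n$ and $1/\Delta$. For linked neighborhoods we also characterize the pure states that can be stabilized exactly in finite time. Finally, we prove the conjecture of Johnson, Ticozzi and Viola that nearest-neighbor maps stabilize the valence-bond-solid chain in finite time.
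\end{abstract}

\section{Introduction}

A quantum system can be brought to a desired state in two ways. {\em Preparation} asks only that the state be present when the protocol ends. {\em Stabilization} asks that it be reached from every initial condition, and that no single step disturb it once it is there. A stabilizing protocol may therefore run indefinitely, absorb transient errors, and be interrupted whenever the state is needed.

Which pure states can be stabilized by quasi-local dynamics is well understood. They are the unique ground states of frustration-free (FF) Hamiltonians, both for purely dissipative semigroups \cite{kraus,vwc,tv} and for the time-dependent sequences of completely positive trace-preserving (CPTP) maps studied by Ticozzi, Zuccato, Johnson and Viola \cite{tzjv}. The latter work closes by asking for a better understanding of the speed of convergence, and for conditions under which convergence is exact in finite time.

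On the first question, fast convergence is known for particular families. Verstraete, Wolf and Cirac obtained a quasi-polynomial bound for matrix product states \cite{vwc}. Baruah, Styliaris, Cirac and Trivedi recently obtained logarithmic time for injective matrix product states and for nearly isometric injective tensor networks \cite{baruah}. For general FF Hamiltonians, the protocol of Feldmeier, Liu, Lukin and Choi has a proved bound that is exponential in the system size, with evidence of much faster convergence in specific models \cite{feldmeier}. On the second question, Johnson, Ticozzi and Viola found a necessary condition, and showed that it is sufficient if a Lie algebra of exponentially large dimension is generated by local elements \cite{jtv}.

These results leave a basic point open: {\em is stabilizing a state harder than preparing it?} With a clean memory one could test the local constraints, record a violation, and then prepare the state anew. The model of \cite{tzjv} has no such memory. A local map can act only where it finds a violated constraint, and it cannot tell the next map what it found. Moreover, a preparation circuit may occupy all the qudits, leaving no room for a record.

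In this work we show that invariance nevertheless costs only a polynomial factor and an unavoidable term depending on the gap. For {\em linked} neighborhoods (Definition \ref{def:link}) on $n$ qudits, we prove the following.
\begin{itemize}
\item {\em Stabilization time} (Theorem \ref{thm:time}). Let $T$ be the least number of maps that stabilize $\psi$ to fidelity $1/2$. Let $C$ be the least number of steps that prepare $\psi$ to that fidelity, without ancillas, when arbitrary two-qudit gates are also allowed. Let $\Delta$ be the gap of the canonical parent Hamiltonian. For neighborhoods of bounded size and degree, large $n$, and $C,1/\Delta\le e^{cn}$,
\[\max\{C,(8\Delta)^{-1/2}\}\le T\le \poly\,(C+\Delta^{-1/2}).\]

\item {\em Universality} (Theorems \ref{thm:sim} and \ref{thm:proj}). In the same regime, an ancilla-free circuit that preserves the complement of an FF ground space is approximated there, with overhead polynomial in $n$ and $1/\Delta$, by a random sequence of local maps that all fix the ground space. Under a rank condition on one neighborhood, the same holds for CPTP projections onto the ground space, that is, for decoders.

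\item {\em Finite time} (Theorem \ref{thm:fts}). The necessary condition of \cite{jtv} for exact finite-time stabilization is also sufficient.
\end{itemize}
The method also settles the conjecture of \cite{jtv} on the valence-bond-solid chain (Proposition \ref{prop:vbs}).

The idea is to let the violated constraints serve as the memory. Invariant gates first turn any state orthogonal to the target into one that is almost certain to violate some constraint in every large family. The circuit is then run under a random one-time pad, which keeps this true whatever the computation does. Each gate is conditioned on a violation. It is thus applied almost surely away from the target, and never on it.

We borrow Barrington's commutator construction \cite{barrington}, the quantum one-time pad \cite{amtw}, the counter of Low and Wiebe \cite{lowwiebe}, fixed-point amplitude amplification \cite{ylc,gslw} and the hybrid argument \cite{bbbv}. That FF structure permits a square-root dependence on the gap, given ancillas, is due to Somma and Boixo \cite{sb}. The closest antecedent of our exact generation theorem is the result of Moudgalya and Motrunich that local operators annihilating a target, of large enough range, act irreducibly on its complement \cite{mm}. That result concerns the associative algebra. Generating the unitary group is a stronger property, and its analogue fails for gates constrained by a continuous symmetry \cite{marvian}.

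Section \ref{sec:prelim} fixes the model. Section \ref{sec:univ} proves exact and efficient universality. Section \ref{sec:stab} applies these results to stabilization and lists classes of states that they cover.

\section{Preliminary material}\label{sec:prelim}

\subsection{Models and invariance}

Let $\Hi=(\mathbb C^d)^{\otimes n}$ with $d\geq2$, and write $\Hi_A$ for the space of a set $A$ of sites. A {\em neighborhood structure} is a list of sets of sites $\Ni_1,\dots,\Ni_K$. A {\em neighborhood map} is a CPTP map acting on one of them.

The target is a nonzero subspace $\G\subset\Hi$. For a pure state, $\G=\spn(\psi)$. Let $S_A\subseteq\Hi_A$ be the support of the partial trace, over the sites outside $A$, of the projector onto $\G$. We call $D_A\equiv S_A^\perp$ the {\em defect space} of $A$. Clearly
\begin{equation}\label{eq:mono}
D_A\otimes\Hi_{A'\setminus A}\subseteq D_{A'}\qquad\text{for }A\subseteq A'.
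\end{equation}
Write $S_j$ and $D_j$ when $A=\Ni_j$, and let $\Pi_j$ be the projector onto $D_j$, extended by the identity to the other sites. The {\em canonical parent Hamiltonian} is $H\equiv\sum_j\Pi_j$. We assume throughout that
\begin{equation}\label{eq:qls}
\ker H=\G,
\end{equation}
and denote by $\Delta$ the least nonzero eigenvalue of $H$. For a pure state, Eq. \eqref{eq:qls} is the condition for being {\em quasi-locally stabilizable} (QLS) \cite{tzjv}.

A neighborhood map is {\em invariant} if it fixes every operator supported on $\G$. The following description is essentially that of \cite{tzjv}.

\begin{prop}\label{prop:inv}
A map on $\Ni_j$ is invariant if and only if each of its Kraus operators acts as a scalar on $S_j$.
\end{prop}

\pf By the unitary freedom of Kraus representations, a map fixes all operators on $\G$ if and only if its Kraus operators are scalars on $\G$. An operator on $\Ni_j$ annihilates $\G$ if and only if it annihilates $S_j$. \epf

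A neighborhood with $D_j=0$ admits only the identity map, so we discard such neighborhoods. For a subspace $X$, let $\U(X)$ be the group of unitaries that equal the identity on $X^\perp$. The elements of the groups $\U(D_j)$ are the {\em invariant gates}. The {\em cost} of a unitary is the least number of invariant gates whose product equals it.

\subsection{Linked neighborhoods}

\begin{defin}\label{def:link}
Two neighborhoods are {\em linked} if $\dim D_{\Ni_j\cap\Ni_l}\ge2$. The structure is {\em linked} if it covers all sites and the resulting link graph is connected. It is {\em $\kappa$-bounded} if every neighborhood has at most $\kappa$ sites and every site lies in at most $\kappa$ neighborhoods.
\end{defin}

Linking is a mild requirement. Suppose only that the neighborhoods are distinct, cover all sites, and are connected through their overlaps. Let $\Ni_j^+$ be the union of those that meet $\Ni_j$, as in the treatment of Gibbs states in \cite{tzjv}. If $\Ni_j$ meets $\Ni_l$ with $l\ne j$, then $\Ni_j^+\cap\Ni_l^+$ strictly contains one of the two. By Eq. \eqref{eq:mono} its defect space has dimension at least $d$. Hence {\em the enlarged structure is linked}. It is still bounded if the original one was, and its gap is no smaller.

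\noindent{\em Remark:} Our constructions use only two properties of the subspaces $D_j$. The first is Eq. \eqref{eq:qls}. The second is that linked $D_j$ and $D_l$ both contain the extension of one two-dimensional subspace of $\Hi_{\Ni_j\cap\Ni_l}$. The constructions therefore apply to any smaller subspaces with these properties, $\Delta$ being the gap of the corresponding sum of projectors. We use this only in Appendix \ref{app:vbs}.

\subsection{Preparation and stabilization}

\begin{defin}
A {\em circuit} is a sequence of steps on the $n$ qudits, each of which is an arbitrary unitary on any two qudits or an invariant neighborhood map. Its {\em size} is the number of steps. For a pure target $\psi$:

(i) $C(\psi)$ is the least size of a circuit taking $\ket{0\cdots0}$ to a state $\sigma$ with $\bra\psi\sigma\ket\psi\ge1/2$;

(ii) $T(\psi)$ is the least length of a sequence of invariant neighborhood maps taking {\em every} initial state to such a $\sigma$.
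\end{defin}

Thus preparation has the same dissipative resources as stabilization, and in addition has unitary gates free of both locality and invariance. In particular $C(\psi)$ is at most the usual ancilla-free gate count. Resets are available too, see Lemma \ref{lem:reset}.

The threshold $1/2$ in (ii) is immaterial. Let $\mathcal V(\tau)\equiv1-\bra\psi\tau\ket\psi$, and let $\Phi$ be a CPTP map fixing $\psi$. Then $O\equiv\Phi^\dag(\kb\psi)$ satisfies $0\le O\le I$ and $\bra\psi O\ket\psi=1$, so $O\psi=\psi$. Consequently, if $\Phi$ gives fidelity at least $q$ from every unit vector orthogonal to $\psi$, then
\begin{equation}\label{eq:lyap}
\mathcal V(\Phi(\tau))\le(1-q)\,\mathcal V(\tau)\qquad\text{for all states }\tau .
\end{equation}
Repeating the sequence in (ii) $r$ times thus leaves infidelity at most $2^{-r}$.

We fix a Stinespring isometry, with its own environment, for each invariant map in a circuit $\Ci$. The composed isometry $\mathbf C$ is the {\em dilation} of $\Ci$. Vectors may always include environments and a reference system, and $v\perp\G$ then means that the projector onto $\G$ annihilates $v$.

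For a random vector put $\|x\|_*\equiv(\mathbb E\|x\|^2)^{1/2}$. A {\em pad} on a set of qudits is a tensor product of independent, uniformly random Weyl (generalized Pauli) operators. Averaging over a pad replaces the state of those qudits by the maximally mixed state.

\section{Universality of invariant maps}\label{sec:univ}

\subsection{Exact generation}

We start from two facts about unitary groups, proved in Appendix \ref{app:groups}. ``Generate'' always refers to finite products.

\begin{lemma}\label{lem:groups}
Let $X,Y$ be subspaces of a finite-dimensional Hilbert space, with projectors $Q_X,Q_Y$.

(i) Let $0\ne Y\subsetneq X$, and let $\mathcal K$ be another finite-dimensional Hilbert space. Then $\U(X)\otimes I$ and the gates $Q_Y\otimes g+(I-Q_Y)\otimes I$, with $g$ unitary on $\mathcal K$, generate $\U(X\otimes\mathcal K)$.

(ii) If $X\cap Y\ne0$, then $\U(X)$ and $\U(Y)$ generate $\U(X+Y)$.

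In (i), and in (ii) when $[Q_X,Q_Y]=0$, the number of factors is bounded in terms of the dimensions alone.
\end{lemma}

\begin{lemma}\label{lem:local}
Let $J$ be a connected set in the link graph, $R\equiv\bigcup_{j\in J}\Ni_j$ and $\hat D_j\equiv D_j\otimes\Hi_{R\setminus\Ni_j}$. Let $J'\subseteq J$ index one or more pairwise disjoint neighborhoods. Then every element of $\U(\sum_{j\in J'}\hat D_j)$ has cost bounded in terms of $d$, $|R|$ and $|J|$.
\end{lemma}

\pf First let $J'=\{j\}$. Take a walk $j_1,\dots,j_r=j$ in $J$ that visits all of $J$, with $r\le2|J|$. Put $R_i\equiv\Ni_{j_1}\cup\dots\cup\Ni_{j_i}$. We show by induction that the elements of
\[G_i\equiv\U(D_{j_i}\otimes\Hi_{R_i\setminus\Ni_{j_i}})\]
have bounded cost. This is clear for $i=1$.

Let $l=j_{i+1}$ and $A=\Ni_{j_i}\cap\Ni_l$, and pick a unit vector $\chi\in D_A$. For a unitary $g$ on $\mathcal K=\Hi_{R_i\setminus\Ni_l}$, the gate that applies $g$ when $A$ is in the state $\chi$ belongs to $G_i$, by Eq. \eqref{eq:mono}. The subspace $Y=\chi\otimes\Hi_{\Ni_l\setminus A}$ is strictly contained in $X=D_l$, because $\dim D_A\ge2$. Lemma \ref{lem:groups}(i) gives $G_{i+1}$. Finally, $G_r=\U(\hat D_j)$.

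For general $J'$, the subspaces $\hat D_j$ have commuting projectors and share a nonzero product vector. Apply Lemma \ref{lem:groups}(ii) repeatedly. \epf

The bound does not depend on the target, nor on the angles between non-commuting constraints.

\begin{thm}[Exact universality]\label{thm:exact}
For a linked structure, every unitary that equals the identity on $\G$ is a finite product of invariant gates.
\end{thm}

\pf Take $J=\{1,\dots,K\}$ in Lemma \ref{lem:local}. Each $\U(\hat D_j)$ is generated. By Eq. \eqref{eq:mono}, $\hat D_j\cap\hat D_l\neq0$ for linked $j$ and $l$. Lemma \ref{lem:groups}(ii), applied along a spanning tree, gives $\U(\sum_j\hat D_j)=\U(\G^\perp)$. \epf

\noindent{\em Remark:} Overlap alone is not enough. Let $\psi$ be $\ket0$ on qubit 1 times a Bell pair on qubits 2 and 3, with neighborhoods $\{1,2\}$ and $\{2,3\}$. Then Eq. \eqref{eq:qls} holds, but all invariant gates commute with $\kb0$ on qubit 1.

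\subsection{Flags}

For the rest of this section the structure is linked and $\kappa$-bounded, and $n$ is large. Thus $K=\Theta(n)$. All implied constants depend only on $d$ and $\kappa$.

We shall identify virtual qudits, called {\em flags}, which are in the state $\ket0$ on all of $\G$. They are not ancillas: they belong to the system, and their initial state is arbitrary. For a set $F$ of flags, let $P_F$ be the projector onto their all-zero state. For a unitary $U$ on the other qudits, put
\[\Lambda_F(U)\equiv P_F+(I-P_F)U.\]
This applies $U$ unless all flags in $F$ are zero. For every $x$,
\begin{equation}\label{eq:drop}
\|(\Lambda_F(U)-U)x\|\le2\|P_Fx\|.
\end{equation}

\begin{lemma}\label{lem:flags}
There are $p=\Omega(n)$ disjoint sets of sites of bounded size, called {\em cells}, such that no neighborhood meets two of them. The space of each cell has a factorization into qudits, one of which is a flag. In this factorization the following have cost $O(n^2)$:

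(a) any permutation of the flags;

(b) $\Lambda_{\{f\}}(g)$, for a flag $f$ and a unitary $g$ on any two other qudits;

(c) $I-\Pi_j+\Pi_jg$, for a unitary $g$ on two flags whose cells do not meet $\Ni_j$.
\end{lemma}

\pf {\em Cells.} Fix $b$ with $(1-d^{-\kappa})^b\le1/d$. For each $j$, choose a connected set of $b\kappa^2$ vertices of the link graph containing $j$, and let $B_j$ be the union of its neighborhoods. A neighborhood meets at most $\kappa^2$ neighborhoods, so this set contains $b$ pairwise disjoint ones.

Say that $j\neq l$ {\em conflict} if some neighborhood meets both $B_j$ and $B_l$. The conflict graph has degree at most some $a=O(1)$. Cut a spanning tree of the link graph into connected pieces with sizes between $2a$ and $O(1)$. To do so, repeatedly remove a minimal rooted subtree with at least $2a$ vertices, and attach the final remainder to an adjacent piece.

Haxell's theorem \cite{haxell} states that if a graph of degree at most $a$ is partitioned into classes of size at least $2a$, then some independent set meets every class. We may therefore choose one $j$ in each piece without conflicts. The corresponding $B_j$ are the cells. Cells of adjacent pieces are at bounded distance in the link graph. Every neighborhood is at bounded distance from at least three cells.

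{\em Flags.} In a cell $B$, the common kernel of the $b$ disjoint projectors has dimension at most $(1-d^{-\kappa})^bd^{|B|}\le d^{|B|-1}$. Factorize $\Hi_B$ into $|B|$ qudits so that the first is in the state $\ket0$ on this kernel. That qudit is the flag.

Now take a connected set $J$ of bounded size that includes the sets defining some of the cells. Consider a unitary on the union of its neighborhoods which is the identity when the flags of those cells are all zero. It is the identity on the common kernel of the disjoint projectors of those cells. By Lemma \ref{lem:local} it has cost $O(1)$.

{\em Gates.} This applies to the swap of the flags of adjacent pieces. Any permutation is a product of $O(p^2)$ such swaps, which proves (a).

It also applies to $\Lambda_{\{f\}}(g)$ when $g$ acts on two flags near $f$, and to $\Lambda_{\{f\}}(\mathrm{SWAP}_{x,f'})$ when $x$ is a non-flag qudit and $f,f'$ are flags near it. Conjugating by (a) removes the requirement of nearness. For (b), move any non-flag qudit on which $g$ acts into a spare flag by such a controlled swap, apply the controlled $g$ there, and undo the swap.

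For (c), at most one cell meets $\Ni_j$. Permute the other flags so that $g$ acts on two flags near $\Ni_j$. This permutation commutes with $\Pi_j$, and the resulting gate lies in $\U(\hat D_j)$ for a bounded $J$. Apply Lemma \ref{lem:local}. \epf

From now on in this section, ``qudit'' refers to the new factorization. Each step of a circuit acts on $O(1)$ of these qudits. Recall that a unitary on $\ell\ge2$ qudits is a product of $d^{O(\ell)}$ two-qudit gates, without ancillas \cite{barenco,bbo}.

\begin{lemma}\label{lem:or}
Let $F$ be a nonempty set of flags, and let $U$ be a phase times a product of $s$ two-qudit gates outside $F$. Then $\Lambda_F(U)$ has cost $\poly(s+1)$.
\end{lemma}

\pf Since $\Lambda_F$ is multiplicative, it suffices to treat a gate $g$ of determinant one, on one or two qudits, and a phase.

Every element of a special unitary group is a commutator: in an eigenbasis, it is the commutator of a diagonal matrix and a cyclic shift, both of which can be rescaled to determinant one. Write $g^{-1}=uwu^{-1}w^{-1}$, and split $F$ into halves $F',F''$. As in \cite{barrington},
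\begin{align*}
\Lambda_F(g)={}&\Lambda_{F'}(g)\Lambda_{F''}(g)\\
&\times\Lambda_{F'}(u)\Lambda_{F''}(w)\Lambda_{F'}(u^{-1})\Lambda_{F''}(w^{-1}),
\end{align*}
as one checks on the four joint eigenspaces of $P_{F'}$ and $P_{F''}$. Recursion gives at most $6^{\lceil\log_2|F|\rceil}=O(n^3)$ gates of type (b).

For a phase, pick $f\in F$ and let $h=e^{-i\phi/d}\,\mathrm{diag}(e^{i\phi},1,\dots,1)$ act on $f$. It has determinant one, and
\[\Lambda_F(e^{i\phi})=\Lambda_{\{f\}}(e^{i\phi})\,\Lambda_{F\setminus\{f\}}(h)\,\Lambda_{F\setminus\{f\}}(e^{i\phi/d}).\]
Induction on $|F|$ completes the proof. \epf

\subsection{Raising the flags}

Fix three disjoint sets $E_1,E_2,E_3$ of $m\equiv\lfloor p/3\rfloor$ flags each. Put
\[E\equiv E_1\cup E_2,\qquad P\equiv P_E,\qquad \eta\equiv d^{-m/2}=e^{-\Omega(n)}.\]
If $F$ has at least $m$ flags, and $Z$ is a pad that covers $F$ and is independent of $x$, then
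\begin{equation}\label{eq:twirl}
\|P_FZx\|_*\le\eta\,\|x\|_* .
\end{equation}

Our aim is to move every vector orthogonal to $\G$ out of the range of $P$, coherently. We first move a small part of it. The estimate used is an elementary form of the detectability lemma \cite{aalv}.

\begin{lemma}\label{lem:V}
There is a unitary $V$ of cost $\poly$ such that, with $\gamma\equiv\Delta/(K+1)^2$,
\[\|PVx\|^2\le(1-\gamma)\|x\|^2\quad\text{if }x=Px\text{ and }x\perp\G .\]
\end{lemma}

\pf Choose $F\subset E_1$ and $F'\subset E_2$, each of $\ell=O(\log n)$ flags, with $d^\ell>K+1$. Regard them as counters, and let $\Theta_F,\Theta_{F'}$ add one modulo $d^\ell$. Let $J_1$ index the neighborhoods that meet no cell of $F$, and $J_2$ the others. Those in $J_2$ meet no cell of $F'$. Define, in any fixed order,
\begin{gather*}
V_1\equiv\prod_{j\in J_1}(I-\Pi_j+\Pi_j\Theta_F),\\
V_2\equiv\prod_{j\in J_2}(I-\Pi_j+\Pi_j\Theta_{F'}),\\
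V\equiv V_2\;\mathrm{SWAP}_{F,F'}\;\Lambda_{F'}(\Theta_F)\;V_1 .
\end{gather*}
By Lemmas \ref{lem:flags} and \ref{lem:or}, $V$ has cost $\poly$.

The count is held in $F$ before the swap and in $F'$ after it. While a register holds the count, it is affected only by increments. There are at most $K+1$ of these, so a count that starts at zero ends at zero only if none occurs. Hence
\[PVP=P\prod_{j\in J_2}(I-\Pi_j)\;P_{F'}\prod_{j\in J_1}(I-\Pi_j)\;P .\]
Write the product between the outer projectors as $Q_{K+1}\cdots Q_1$. For a unit vector $x\perp\G$, put $x_i\equiv Q_i\cdots Q_1x$ and $\theta\equiv1-\|x_{K+1}\|^2$. By Pythagoras, $\sum_i\|x_i-x_{i-1}\|^2=\theta$. Therefore
\[\|(I-Q_i)x\|^2\le\|x-x_i\|^2\le(K+1)\theta .\]
Each $I-\Pi_j$ is one of the $Q_i$, so $\Delta\le\langle x,Hx\rangle\le K(K+1)\theta$. Thus $\theta\geq\gamma$. \epf

We amplify this with the following result \cite[Cor.~8 and Thm.~17]{gslw}. Let $\pi$ be an odd polynomial of degree $L$, with $|\pi|\le1$ on $[-1,1]$ and $|\pi|\ge1$ on the rest of the real line. For any unitary $V$ and projector $P$ there is a product $\tilde V$ of $O(L)$ factors $V$, $V^\dag$ and $e^{i\phi(2P-I)}$ such that $P\tilde VP$ is obtained from $PVP$ by applying $\pi$ to its singular values.

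\begin{prop}\label{prop:W}
For $0<\delta\le1/2$ there is a random product $W$ of $\poly\Delta^{-1/2}\log(1/\delta)$ invariant gates such that
\[\|PWv\|_*\le\delta+5\eta\qquad\text{for every unit }v\perp\G.\]
\end{prop}

\pf Following \cite{ylc}, take $\pi(t)=\mathrm T_L(t/t_0)/\mathrm T_L(1/t_0)$, where $\mathrm T_L$ is a Chebyshev polynomial of odd degree and $t_0=\sqrt{1-\gamma}$. On $[0,t_0]$ we have $|\pi|\le2e^{-L\sqrt\gamma}$, which is at most $\delta$ for some $L=O(\gamma^{-1/2}\log(1/\delta))$. Up to a global phase, which we drop, $e^{i\phi(2P-I)}$ equals $\Lambda_E(e^{-2i\phi})$. So $\tilde V$ has the stated cost. The subspace $\G$ reduces $PVP$, and Lemma \ref{lem:V} gives
\begin{equation}\label{eq:amp}
\|P\tilde Vx\|\le\delta\|x\|\quad\text{if }x=Px\text{ and }x\perp\G .
\end{equation}

The unitary $\tilde V$ may move other vectors {\em into} the range of $P$, so we randomize those first. Let $Z,Z''$ be pads on the qudits outside $E_1$, and $Z'$ a pad on those outside $E_2$, all independent. Set
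\[M\equiv\Lambda_{E_1}(Z'')\Lambda_{E_2}(Z')\Lambda_{E_1}(Z),\qquad W\equiv\tilde VM .\]
Split $v=v_0+v_1+v_2$, where $v_0=Pv$, $v_1=(I-P_{E_1})v$ and $v_2=P_{E_1}(I-P_{E_2})v$. Since $\G$ lies in the range of $P$, we have $v_0\perp\G$. Also $Mv_0=v_0$, so $\|PWv_0\|\le\delta$ by Eq. \eqref{eq:amp}.

The first factor of $M$ takes $v_1+v_2$ to $y\equiv Zv_1+v_2$, with $\|y\|\leq1$. We have $P_{E_2}y=P_{E_2}Zv_1$. By Eqs. \eqref{eq:drop} and \eqref{eq:twirl},
\begin{align*}
&\|M(v_1+v_2)-Z''Z'y\|_*\\
&\qquad\le2\|P_{E_2}Zv_1\|_*+2\|P_{E_1}Z'y\|_*\le4\eta .
\end{align*}
Up to a phase, $Z''Z'$ is a pad on all $n$ qudits, independent of $y$. Hence $\|P\tilde VZ''Z'y\|_*^2\le d^{-n}\Tr P\le\eta^2$. Adding the three contributions proves the claim. \epf

\subsection{Running a circuit away from the target}

The next lemma runs an arbitrary computation, provided that some flag in $E$ is raised at its two ends. Nothing is required of the intermediate states.

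\begin{lemma}\label{lem:pad}
Consider $s$ steps, each a unitary on $O(1)$ qudits or an invariant neighborhood map, with dilation $\mathbf C$. There is a random sequence of $\poly(s+1)$ invariant neighborhood maps whose dilation $\mathbf S$ satisfies, for every unit vector $x$,
\[\|(\mathbf S-\mathbf C)x\|_*\le2\|Px\|+2\|P\mathbf Cx\|+(6s+4)\eta .\]
\end{lemma}

\pf Let $Z$ be a pad on all qudits, and $Z_A$ its factor on a set $A$. Let $A_t$ be the support of step $t$, and $F_t$ the set of flags outside $A_t$. For large $n$, $|F_t|\ge m$. Writing $\bar E$ for the complement of $E$, perform the following in order.
\begin{enumerate}
\item Apply $\Lambda_E(Z_{\bar E})$, then $\Lambda_{E_3}(Z_E)$.
\item For $t=1,\dots,s$, apply $\Lambda_{F_t}(Z_{A_t}^\dag)$, then step $t$, then $\Lambda_{F_t}(Z_{A_t})$. Here a unitary step $g$ is replaced by $\Lambda_{F_t}(g)$, while an invariant map is applied as it is.
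\item Apply $\Lambda_{E_3}(Z_E^\dag)$, then $\Lambda_E(Z_{\bar E}^\dag)$.
\end{enumerate}
By Lemma \ref{lem:or}, this is a sequence of invariant maps of the stated length.

Call {\em ideal} the run in which every $\Lambda_F(U)$ is replaced by $U$. Its pads cancel, so its dilation is $\mathbf C$. All steps are isometries. Telescoping and Eq. \eqref{eq:drop} therefore bound $\|(\mathbf S-\mathbf C)x\|$ by the sum of $2\|P_F\xi\|$ over the controlled operations, where $F$ is the control set and $\xi$ is the ideal vector just before the operation.

For the first operation $\xi=x$. For the last, $\xi=Z_{\bar E}\mathbf Cx$, and $Z_{\bar E}$ commutes with $P$. There are at most $3s+2$ others. For each of them, $\xi$ is a pad covering $F$ applied to an intermediate vector of the original computation, which does not depend on $Z$. Eq. \eqref{eq:twirl} gives $\|P_F\xi\|_*\le\eta$. \epf

We can now prove the main result of this section.

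\begin{thm}[Efficient universality]\label{thm:sim}
For every $d$ and $\kappa$ there are $c>0$ and $n_0$ with the following property. Let the structure be linked and $\kappa$-bounded, with $n\ge n_0$. Let $\Ci$ be a circuit of size $s$ that maps states supported on $\G^\perp$ to states supported on $\G^\perp$. Let $0<\varepsilon\le1/2$, and assume $s,1/\Delta,1/\varepsilon\le e^{cn}$. Then there is a random sequence of at most
\begin{equation}\label{eq:len}
\poly\big(s+\Delta^{-1/2}\log(1/\varepsilon)\big)
\end{equation}
invariant neighborhood maps whose dilation $\mathbf S$ satisfies
\[\|(\mathbf S-\mathbf C)v\|_*\le\varepsilon\|v\|\qquad\text{for all }v\perp\G .\]
Its only non-unitary maps are those that occur in $\Ci$.
\end{thm}

\pf Draw $W$ from Proposition \ref{prop:W} with $\delta=\varepsilon/8$. Let $\Ci'$ consist of $W^\dag$, then $\Ci$, then $W$. Its number of steps $s'$ is bounded as in Eq. \eqref{eq:len}. Our sequence applies $W$, then the simulation of $\Ci'$ from Lemma \ref{lem:pad} with an independent pad, then $W^\dag$.

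If that simulation were exact, the dilation would be $W^\dag(W\mathbf CW^\dag)W=\mathbf C$. For a unit vector $v\perp\G$, Lemma \ref{lem:pad} with $x=Wv$, averaged over $W$, gives
\[\|(\mathbf S-\mathbf C)v\|_*\le2\|PWv\|_*+2\|PW\mathbf Cv\|_*+(6s'+4)\eta .\]
Both $v$ and $\mathbf Cv$ are orthogonal to $\G$ and independent of $W$. By Proposition \ref{prop:W} the right side is at most $\varepsilon/2+(6s'+24)\eta$. Since $\eta=e^{-\Omega(n)}$, this is at most $\varepsilon$ for small $c$ and large $n$. \epf

No assumption is made on how $\Ci$ acts on $\G$. The simulation fixes $\G$ exactly, at every step and for every outcome of the random choices.

\begin{cor}
Under the hypotheses of Theorem \ref{thm:sim}, let $\Ci$ be a unitary circuit whose product $U$ is the identity on $\G$. Then a random product $\mathbf S$ of invariant gates, of length \eqref{eq:len}, satisfies $\|(\mathbf S-U)v\|_*\le\varepsilon\|v\|$ for all $v$.
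\end{cor}

\pf The operators $\mathbf S$ and $U$ agree on $\G$. \epf

\section{Quasi-local state stabilization}\label{sec:stab}

\subsection{Stabilization time}

Following \cite{jtv}, say that $\Ni_j$ has a {\em small Schmidt span} if $\dim S_j\le\dim D_j$.

\begin{lemma}\label{lem:reset}
Let the structure be $\kappa$-bounded, and let $1\le r\le|\Ni_j|$ satisfy $\dim D_j\ge d^{|\Ni_j|-r}$. Then a circuit of size $O(1)$ resets any given $r$ qudits to $\ket{0\cdots0}$. One may always take $r=|\Ni_j|$, and $r=1$ if $\Ni_j$ has a small Schmidt span.
\end{lemma}

\pf Swap the qudits into $\Ni_j$. Their reset is the composition, over the basis states $x\ne0$ of $r$ qudits, of the maps with Kraus operators $I-\kb x$ and $\ket0\bra x$. On $\Hi_{\Ni_j}$ the projector $\kb x$ has rank $d^{|\Ni_j|-r}$, so some unitary on $\Ni_j$ takes its range into $D_j$. By Proposition \ref{prop:inv}, conjugation by this unitary makes the map invariant. Finally, undo the swaps. \epf

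\begin{thm}[Stabilization time]\label{thm:time}
Let $\psi$ be a QLS pure state.

(i) For every neighborhood structure,
\[T(\psi)\ge\max\{C(\psi),(8\Delta)^{-1/2}\}.\]

(ii) For every $d$ and $\kappa$ there are $c>0$ and $n_0$ such that, if the structure is linked and $\kappa$-bounded, $n\ge n_0$ and $C(\psi),1/\Delta\le e^{cn}$, then
\[T(\psi)\le\poly\big(C(\psi)+\Delta^{-1/2}\big).\]
\end{thm}

\pf (i) A stabilizing sequence is a circuit, so $T\ge C$. Let $v$ be a unit eigenvector of $H$ with eigenvalue $\Delta$. Then $v\perp\psi$ and $\|\Pi_jv\|\le\sqrt\Delta$ for all $j$. By Proposition \ref{prop:inv}, the dilation of an invariant map on $\Ni_j$ sends every $x\in\ker\Pi_j$ to $x\otimes e$, for a fixed unit vector $e$. It thus sends $v$ to within $2\sqrt\Delta$ of $v\otimes e$. After $T$ maps the vector is within $2T\sqrt\Delta$ of $v\otimes e_1\otimes\dots\otimes e_T$. The fidelity with $\psi$ is then at most $4T^2\Delta$, which must be at least $1/2$.

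(ii) Pick a unit vector $\chi\in D_1$, and put $\nu\equiv\dim\Hi_{\Ni_1}\le d^\kappa$. Let $\Ci$ reset all qudits, run an optimal preparation circuit with output $\sigma$, and then reset $\Ni_1$ to $\chi$. By Lemma \ref{lem:reset} it has size $C(\psi)+O(n)$. On every input its output is $\kb\chi\otimes\Tr_{\Ni_1}\sigma$, which is supported on $\psi^\perp$. So Theorem \ref{thm:sim} applies to $\Ci$, after decreasing $c$.

Follow $\Ci$ by the invariant map with Kraus operators $I-\kb\chi$ and $\nu^{-1/2}\ket x\bra\chi$, where $x$ runs over a basis of $\Hi_{\Ni_1}$. The state becomes
\[\nu^{-1}I\otimes\Tr_{\Ni_1}\sigma=\nu^{-2}\sum_ZZ\sigma Z^\dag\ \ge\ \nu^{-2}\sigma,\]
the sum running over the Weyl operators on $\Ni_1$. Its fidelity with $\psi$ is at least $2q$, where $q\equiv d^{-2\kappa}/4$.

Now replace $\Ci$ by its simulation with $\varepsilon=q/2$. Recall that $\|\kb x-\kb y\|_1\le2\|x-y\|$ for unit vectors. We obtain a random sequence of invariant maps with expected fidelity at least $q$ from every unit vector orthogonal to $\psi$. Its average satisfies Eq. \eqref{eq:lyap}.

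It remains to remove the randomness. Concatenate $r=O(n)$ independent copies, with $(1-q)^r\le d^{-n}/2$. Then $\mathbb E\,\mathcal V(\Phi(I/d^n))\le d^{-n}/2$ for the resulting map $\Phi$. Fix a realization that meets this bound. It satisfies
\[\Tr\big[I-\Phi^\dag(\kb\psi)\big]\le1/2 .\]
The operator in brackets is positive, so its norm is at most $1/2$. Every initial state thus reaches fidelity at least $1/2$. The length is as claimed, since $\Delta\le K$ lets us absorb the additive $O(n)$. \epf

\begin{cor}\label{cor:poly}
Consider a family of QLS pure states on linked, $\kappa$-bounded structures, with $d$ and $\kappa$ fixed. Then $T(\psi)$ is polynomial in $n$ if and only if both $C(\psi)$ and $1/\Delta$ are. In that case, repeating one fixed cycle of invariant maps gives infidelity at most $\varepsilon$ from every initial state after $\poly\log(1/\varepsilon)$ steps, for all $0<\varepsilon\le 1/2$.
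\end{cor}

\pf Combine Theorem \ref{thm:time} and Eq. \eqref{eq:lyap}. \epf

\subsection{Finite-time stabilization}

Suppose that $\Ni_j$ has a small Schmidt span. Choose a unitary $\Gamma$ on $\Ni_j$ with $\Gamma S_j\subseteq D_j$, and let $Q$ project onto $\Gamma S_j$. The {\em cooling map} $\mathcal D$ has Kraus operators $I-Q$ and $\Gamma^\dag Q$. It is invariant, and it undoes $\Gamma$ on $\Gamma\G\subseteq\G^\perp$. The use of one such map, interleaved with unitaries, is due to \cite{jtv}. Theorem \ref{thm:exact} supplies the generation property that was assumed there.

\begin{thm}[Finite time]\label{thm:fts}
For a linked structure, a QLS pure state $\psi$ is reached exactly from every initial state by some finite sequence of invariant neighborhood maps if and only if some neighborhood has a small Schmidt span.
\end{thm}

\pf Necessity, for any structure, is \cite[Thm.~III.1]{jtv}. For sufficiency, apply $\mathcal D$. Every state is then supported on $\ker Q$, which contains $\psi$. Suppose that all states are supported on a subspace $X$ with $\spn(\psi)\subsetneq X\subseteq\ker Q$. Pick a unit vector $x\in X$ orthogonal to $\psi$. By Theorem \ref{thm:exact}, invariant gates can exchange $x$ and $\Gamma\psi$ while fixing the complement of their span. Applying $\mathcal D$ afterwards leaves all states supported on $X\ominus\spn(x)$. After finitely many rounds the support is $\spn(\psi)$. \epf

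\subsection{CPTP projections}

A {\em CPTP projection onto $\G$} is an idempotent CPTP map whose range consists of the operators supported on $\G$. When $\G$ is a code, these maps are its decoders. Alternating methods \cite{tzjv} aim at some such projection. The next result lets the designer choose which one.

\begin{thm}[Prescribed projections]\label{thm:proj}
Let the structure and the parameters $n,s,\Delta,\varepsilon$ be as in Theorem \ref{thm:sim}, and let some neighborhood have a small Schmidt span. Let $\mathcal R$ be a CPTP projection onto $\G$ given by a circuit of size $s$. Then there is a random sequence of invariant neighborhood maps, of length \eqref{eq:len}, whose average is within $2\varepsilon$ of $\mathcal R$ in diamond norm.
\end{thm}

\pf The Kraus operators $R_a$ of $\mathcal R$ have range in $\G$ and act there as scalars $c_a$. For $u\in\G$ and $w\perp\G$,
\[\Big\langle u,\sum_a\bar c_aR_aw\Big\rangle=\sum_a\langle R_au,R_aw\rangle=\langle u,w\rangle=0 .\]
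Hence $\sum_a\bar c_aR_aw=0$, and $\mathcal R(\ket w\bra u)=0$.

The circuit consisting of $\mathcal R$ followed by $\Gamma$ has all its outputs supported on $\G^\perp$. Simulate it by Theorem \ref{thm:sim}, whose proof is unaffected by the $O(1)$ extra steps, and then apply $\mathcal D$. Write a unit input, including a reference system, as $u+w$, with $u$ supported on $\G$ and $w\perp\G$. The dilated output is within $\varepsilon$, in the norm $\|\cdot\|_*$, of
\[u\otimes e\otimes\ket0+\mathbf Rw\otimes\ket1 .\]
Here $\mathbf R$ is the dilation of the circuit for $\mathcal R$, the unit vector $e$ is fixed, and the last factor is the environment of $\mathcal D$. Tracing out the environments from this vector gives $\kb u+\mathcal R(\kb w)$. By the first paragraph, this equals $\mathcal R(\kb{u+w})$. \epf

By Lemma \ref{lem:reset}, this covers decoders built from two-qudit gates and single-qudit resets on the $n$ qudits of the code.

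\subsection{Classes of efficiently stabilizable states}

Let $\psi$ be the unique ground state of a Hamiltonian $\sum_jh_j$ with nonzero terms $0\le h_j\le I$ and $h_j\psi=0$, on a connected, bounded structure. Assume that its gap is at least inverse polynomial. Since $h_j\le\Pi_j$, so is $\Delta$. By Corollary \ref{cor:poly}, $\psi$ can be stabilized in polynomial time on the enlarged neighborhoods $\Ni_j^+$ in each of the following cases.
\begin{enumerate}
\item {\em States in a preparable phase.} Suppose that a path of bounded local Hamiltonians, with unique ground states, inverse-polynomial gap and polynomially bounded first two derivatives, joins $\psi$ to a state with a polynomial-size ancilla-free unitary circuit. The adiabatic theorem \cite{jrs} and a product formula give such a circuit for $\psi$. The path need not be FF.

\item {\em String-net states on the sphere} \cite{lw}, including non-Abelian ones. Their Hamiltonians consist of commuting projectors, and suitable circuits are given in \cite{krv}.

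\item {\em Chains of polynomial Schmidt rank.} These are prepared sequentially \cite{schon} by $n$ unitaries on $O(\log n)$ of their own qudits. An example is the gapless Motzkin chain \cite{motzkin}.
\end{enumerate}

Sometimes no enlargement is needed even though the structure is not linked. Consider the spin-1 valence-bond-solid (VBS) state \cite{aklt} with nearest-neighbor neighborhoods. On an open chain, we let the two end spins $1/2$ be mapped injectively into the end qutrits. Finite-time stabilizability of the open chain for all lengths was conjectured in \cite[Example~III.7]{jtv}.

\begin{prop}\label{prop:vbs}
For every $n\ge4$, the VBS state on the open chain or on the ring can be stabilized exactly in finite time by nearest-neighbor maps. On the ring one also has $T(\psi)=\poly$ with such maps.
\end{prop}

The proof is in Appendix \ref{app:vbs}.

\section{Conclusions}

For linked neighborhoods of bounded size and degree, a QLS pure state fails to be stabilizable in polynomial time for only two reasons: it is hard to prepare on its own qudits, or its parent Hamiltonian has a superpolynomially small gap. The absence of memory and the invariance of every step add no third obstruction. Any efficient ancilla-free preparation algorithm for a gapped FF state thus yields an efficient stabilizing protocol, after a bounded enlargement of the neighborhoods if needed.

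The results have definite limits. The polynomial overhead is large, and the bounds of \cite{baruah} are far better where they apply. The sequences are time dependent, and their speed relies on their order. Theorems \ref{thm:sim} and \ref{thm:proj} use a randomly chosen sequence. Theorem \ref{thm:fts} comes with no bound on the length.

Several questions remain. We do not know whether Theorem \ref{thm:time}(ii) holds for all connected structures without enlargement, or whether it extends to preparation circuits that use ancillas. It would also be of interest to find the optimal parallel depth, and to treat mixed targets, which may have no defect spaces at all.

\appendix

\subsection{Proof of Lemma \ref{lem:groups}}\label{app:groups}

(i) By conjugation, the generated group contains $\exp(i\theta\,Q\otimes h)$ for every Hermitian $h$ on $\mathcal K$ and every projector $Q$ on $X$ of rank $\dim Y$. Since $0<\dim Y<\dim X$, differences of such projectors give $\kb x-\kb y$ for all orthonormal $x,y\in X$. These projectors therefore span the Hermitian operators on $X$. So the generators span the Lie algebra of the connected group $\U(X\otimes\mathcal K)$, and they generate it.

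(ii) Fix a unit vector $e\in X\cap Y$. Enlarging $X$ by one dimension at a time, we may assume that $Y=\spn(e,y)$, with $y\notin X$ a unit vector orthogonal to $e$. Write $X+Y=X\oplus\spn(z)$, with $z$ a unit vector and $\langle z,y\rangle>0$. The generated group contains $\U(X)$, the stabilizer of $z$ in $\U(X+Y)$. It thus suffices to show that it takes every unit vector of $X+Y$ to $e$.

Using $\U(X)$, bring the vector to the form $e^{i\phi}(\alpha e+\beta z)$ with $\alpha,\beta$ real. If $y=z$, an element of $\U(Y)$ takes it to $e$. Otherwise $y$ is a real combination of $z$ and a unit vector $x\in X$ orthogonal to $e$. In the real span of $e,x,z$ we have all rotations of the two distinct planes $(e,x)$ and $(e,y)$. They generate $\mathrm{SO}(3)$, so we reach $e^{i\phi}e$, and $\U(X)$ removes the phase.

For the bound on the number of factors, let a compact group be generated by a compact symmetric set $\Sigma$ containing the identity. By Baire's theorem some $\Sigma^r$ has nonempty interior. By compactness, some power of $\Sigma$ is then the whole group. In (i), and in (ii) with commuting projectors, the dimensions of the subspaces and of their intersection determine the configuration up to unitary equivalence. Hence they determine this power. \epf

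\subsection{Proof of Proposition \ref{prop:vbs}}\label{app:vbs}

For a pair of adjacent sites that contains no end of an open chain, let $D$ be the subspace of total spin 2, of dimension 5. For a pair containing an end, let $D$ be the defect space. It has dimension 7, and contains $w\otimes\mathbb C^3$, where the unit vector $w$ is orthogonal to the image of the end spin $1/2$. The VBS state is the unique state annihilated by the projectors onto these subspaces \cite{aklt,jtv}.

Consider three consecutive sites. Since $n\ge4$, we can label them $1,2,3$, in one of the two directions, so that $D_{23}$ is the spin-2 subspace. Let hats denote extension to the three sites. We claim that $\U(D_{12})$ and $\U(D_{23})$ generate $\U(\hat D_{12}+\hat D_{23})$.

Let $\ket\pm$ be the extreme spin states along an arbitrary axis. Then $\ket{+,+}\in D_{23}$. Also $D_{12}$ contains unit vectors $e=\ket{a,+}$ and $e'=\ket{a',-}$: take $a=+$ and $a'=-$ in the bulk, and $a=a'=w$ at an end. Let $u\in\U(D_{12})$ exchange $e$ and $e'$ and fix the complement of their span. With $O=\kb{+,+}$ on sites 2 and 3,
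\[O-uOu^\dag=(\kb e-\kb{e'})\otimes\kb+ .\]
Conjugating by $\U(D_{12})$, we see that the generated Lie algebra contains $\mathfrak{su}(D_{12})\otimes\kb+$. As the axis varies, the projectors $\kb+$ span all Hermitian $3\times3$ matrices, since they have nonzero components of spin 0, 1 and 2. The brackets $[\xi\otimes h,\xi\otimes h']=\xi^2\otimes[h,h']$ and the center of $\U(D_{12})$ supply the remaining directions. Hence $\U(\hat D_{12})$ is generated.

So is $\U(g\hat D_{12})$ for every $g\in\U(D_{23})$. These subspaces have dimension at least $15>27/2$, so each meets $\hat D_{12}$ nontrivially. By Lemma \ref{lem:groups}(ii) we obtain $\U(Y)$, where $Y$ is their sum. Since $Y$ is invariant under $\U(D_{23})$, its orthogonal complement intersects $\hat D_{23}$ in $X\otimes D_{23}$ for some $X\subseteq\mathbb C^3$, and $Y\supseteq X^\perp\otimes D_{23}$.

If $x\in X$, then $\ket{x,+}\perp D_{12}$ for every axis. In the bulk this gives $\langle+|x\rangle=0$ for every axis, so $x=0$. At an end it gives $x\otimes\mathbb C^3\perp D_{12}$, and $x=0$ because $D_{12}^\perp$ has dimension 2. Thus $Y=\hat D_{12}+\hat D_{23}$, proving the claim. By the compactness argument of Appendix \ref{app:groups}, the number of factors for a bulk triple is bounded by a constant.

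Now take as neighborhoods all pairs and all triples, with the subspaces $D_{12}$ and $\hat D_{12}+\hat D_{23}$. This family is linked in the sense of the remark after Definition \ref{def:link}, and each of its gates is a product of nearest-neighbor invariant gates. Every pair satisfies $\dim D\geq\dim D^\perp$. Placing the cooling map on a pair, the construction in Theorem \ref{thm:fts} gives the first statement.

On the ring, the gap is bounded below by a constant \cite{aklt,knabe}, and a sequential unitary circuit of size $O(n)$ prepares the state. The proof of Theorem \ref{thm:time}(ii), with this circuit and with all non-unitary maps placed on a pair, gives the second statement. \epf

\begin{thebibliography}{99}

\bibitem{kraus} B. Kraus, H. P. B\"uchler, S. Diehl, A. Kantian, A. Micheli, and P. Zoller, ``Preparation of entangled states by quantum Markov processes,'' {\em Phys. Rev. A} 78, 042307, 2008.

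\bibitem{vwc} F. Verstraete, M. M. Wolf, and J. I. Cirac, ``Quantum computation and quantum-state engineering driven by dissipation,'' {\em Nature Phys.} 5, 633, 2009.

\bibitem{tv} F. Ticozzi and L. Viola, ``Stabilizing entangled states with quasi-local quantum dynamical semigroups,'' {\em Phil. Trans. R. Soc. A} 370, 5259, 2012.

\bibitem{tzjv} F. Ticozzi, L. Zuccato, P. D. Johnson, and L. Viola, ``Alternating projections methods for discrete-time stabilization of quantum states,'' {\em IEEE Trans. Autom. Control} 63, 819, 2018 (preprint, 2016).

\bibitem{baruah} D. Baruah, G. Styliaris, J. I. Cirac, and R. Trivedi, ``Dissipative preparation of injective tensor network states,'' arXiv:2605.25089, 2026.

\bibitem{feldmeier} J. Feldmeier, Y.-J. Liu, M. D. Lukin, and S. Choi, ``Digital dissipative state preparation for frustration-free gapless quantum systems,'' arXiv:2603.10119, 2026.

\bibitem{jtv} P. D. Johnson, F. Ticozzi, and L. Viola, ``Exact stabilization of entangled states in finite time by dissipative quantum circuits,'' {\em Phys. Rev. A} 96, 012308, 2017. Numbering as in arXiv:1703.06183.

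\bibitem{barrington} D. A. Barrington, ``Bounded-width polynomial-size branching programs recognize exactly those languages in NC$^1$,'' {\em J. Comput. Syst. Sci.} 38, 150, 1989.

\bibitem{amtw} A. Ambainis, M. Mosca, A. Tapp, and R. de Wolf, ``Private quantum channels,'' in {\em Proc. FOCS}, 2000.

\bibitem{lowwiebe} G. H. Low and N. Wiebe, ``Hamiltonian simulation in the interaction picture,'' arXiv:1805.00675, 2018.

\bibitem{ylc} T. J. Yoder, G. H. Low, and I. L. Chuang, ``Fixed-point quantum search with an optimal number of queries,'' {\em Phys. Rev. Lett.} 113, 210501, 2014.

\bibitem{gslw} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, ``Quantum singular value transformation and beyond,'' in {\em Proc. STOC}, 2019. Numbering as in arXiv:1806.01838.

\bibitem{bbbv} C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, ``Strengths and weaknesses of quantum computing,'' {\em SIAM J. Comput.} 26, 1510, 1997.

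\bibitem{sb} R. D. Somma and S. Boixo, ``Spectral gap amplification,'' {\em SIAM J. Comput.} 42, 593, 2013.

\bibitem{mm} S. Moudgalya and O. I. Motrunich, ``Exhaustive characterization of quantum many-body scars using commutant algebras,'' arXiv:2209.03377, 2022.

\bibitem{marvian} I. Marvian, ``Restrictions on realizable unitary operations imposed by symmetry and locality,'' {\em Nature Phys.} 18, 283, 2022.

\bibitem{haxell} P. E. Haxell, ``A note on vertex list colouring,'' {\em Combin. Probab. Comput.} 10, 345, 2001.

\bibitem{barenco} A. Barenco {\em et al.}, ``Elementary gates for quantum computation,'' {\em Phys. Rev. A} 52, 3457, 1995.

\bibitem{bbo} G. K. Brennen, S. S. Bullock, and D. P. O'Leary, ``Efficient circuits for exact-universal computation with qudits,'' {\em Quantum Inf. Comput.} 6, 436, 2006.

\bibitem{aalv} D. Aharonov, I. Arad, Z. Landau, and U. Vazirani, ``The detectability lemma and quantum gap amplification,'' in {\em Proc. STOC}, 2009.

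\bibitem{jrs} S. Jansen, M.-B. Ruskai, and R. Seiler, ``Bounds for the adiabatic approximation with applications to quantum computation,'' {\em J. Math. Phys.} 48, 102111, 2007.

\bibitem{lw} M. A. Levin and X.-G. Wen, ``String-net condensation: A physical mechanism for topological phases,'' {\em Phys. Rev. B} 71, 045110, 2005.

\bibitem{krv} R. K\"onig, B. W. Reichardt, and G. Vidal, ``Exact entanglement renormalization for string-net models,'' {\em Phys. Rev. B} 79, 195123, 2009.

\bibitem{schon} C. Sch\"on, E. Solano, F. Verstraete, J. I. Cirac, and M. M. Wolf, ``Sequential generation of entangled multiqubit states,'' {\em Phys. Rev. Lett.} 95, 110503, 2005.

\bibitem{motzkin} S. Bravyi, L. Caha, R. Movassagh, D. Nagaj, and P. W. Shor, ``Criticality without frustration for quantum spin-1 chains,'' {\em Phys. Rev. Lett.} 109, 207202, 2012.

\bibitem{aklt} I. Affleck, T. Kennedy, E. H. Lieb, and H. Tasaki, ``Valence bond ground states in isotropic quantum antiferromagnets,'' {\em Commun. Math. Phys.} 115, 477, 1988.

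\bibitem{knabe} S. Knabe, ``Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets,'' {\em J. Stat. Phys.} 52, 627, 1988.

\end{thebibliography}

\end{document}
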